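\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}

\title{A Short Proof of Concentration for the Collision Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Skorski's tail bound for the collision
estimator, at full strength and with explicit constants.

The key observation is that the collision counts of two independent samples
differ by a \emph{linear} combination of random signs. Its conditional variance
is at most a count of colliding triples, whose moments obey a one-line
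recursion. The only tools are Khintchine's inequality for even moments and the
inequalities of Jensen, Minkowski and Markov.

\medskip\noindent\textbf{Keywords:} Collision Estimation, Birthday Paradox,
Symmetrization
\end{abstract}

\section{Introduction}

\subsection{Collision Estimation}

Uniformity testers and R\'enyi entropy estimators rely on approximating the
\emph{collision probability} of a discrete random variable $X$,
\[
Q\triangleq\sum_x p_x^2,\qquad p_x\triangleq\Pr[X=x].
\]
The standard unbiased estimate from $n\geqslant2$ independent copies
$X_1,\ldots,X_n$ of $X$ is the fraction of pairs that collide,
\[
\tilde Q\triangleq\frac{1}{n(n-1)}\sum_{i\neq j}\mathbb{I}(X_i=X_j).
\]

\subsection{Our Contribution}

We give a new proof of the main theorem of Skorski~\cite{Sko20}, in the
following form.

\begin{theorem}[Tails of Collision Estimator]\label{thm:main}
Let $v^2\triangleq\sum_xp_x^2/n^2+\sum_xp_x^3/n$. For every $\epsilon>0$,
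\[
\Pr[|\tilde Q-Q|>\epsilon]\leqslant
\mathrm{e}^2\exp\Big(-\frac{1}{250}\min\big(\epsilon^2/v^2,\ n\sqrt\epsilon\big)\Big).
\]
\end{theorem}

\begin{remark}[The Scale Term is Redundant]
In~\cite[Theorem~1]{Sko20} the constants are unspecified and the minimum has a
third entry $\epsilon/b$, where $b\triangleq\max_xp_x/n$. An extra entry cannot
increase a minimum, so Theorem~\ref{thm:main} implies that statement. In fact
the two minima are equal, because $v^2\geqslant n^2b^3$ gives
$\epsilon/b\geqslant(\epsilon^2/v^2)^{1/3}(n\sqrt\epsilon)^{2/3}$.
\end{remark}

\subsubsection{Related Work}

The proof in~\cite{Sko20} treats one symbol $x$ at a time. It decouples and
symmetrizes the contribution of $x$, estimates binomial moments, and optimizes
the result through the Lambert function. The symbols are then split into two
classes and recombined by negative dependence, sub-gamma aggregation and
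Lata\l a's moment formula~\cite{Lat97}.

Another route is to view $\tilde Q$ as a U-statistic, and to apply Bernstein's
inequality to its linear part and the inequality of Gin\'e, Lata\l a and
Zinn~\cite{GLZ00} (see also~\cite{HR03}) to its degenerate part. This moves the
difficulty into the cited inequality, whose proof rests on Talagrand's
inequality for empirical processes.

The closest recent work is~\cite{Sko26}, which handles collisions of every
order $d$ by applying concentration of self-bounding functions to the $d$-th
root of a regularized count. For $d=2$ its bound has the variance proxy
$Q^{3/2}/n$ in place of $v^2$. This suits entropy estimation but does not
recover Theorem~\ref{thm:main}: for the uniform distribution on $n$ symbols the
two proxies are $n^{-5/2}$ and $2n^{-3}$. The martingale analysis
of~\cite{BS25} gives confidence intervals that are uniform in time, with a
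width that does not adapt to the distribution.

The proof below consists of two short lemmas and imports none of these results.
It splits neither the alphabet into classes nor the estimator into linear and
degenerate parts, and it treats both tails at once.

\subsubsection{Outline of Techniques}

\paragraph{Linearization by a Second Sample}
Pool the sample with an independent copy, and let the \emph{degree} of a point
be the number of other points that collide with it. When we subtract the degree
sums of the two halves, the collisions across the halves cancel and the
difference of the two collision counts remains. Exchanging points between the
halves does not affect their degrees, so this difference is a sum with
independent random signs.

Symmetrization by such exchanges is classical~\cite{GZ84}. The cancellation is
the difference-of-squares identity known from the decoupling of Gaussian
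quadratic forms (see~\cite{dlPG99}), and the difference of within-sample edge
counts is also used in graph-based testing~\cite{CC19}. The resulting
Lemma~\ref{lem:signs} resembles the moment Efron--Stein inequalities
of~\cite{BBLM05}, which linearity lets us avoid.

\paragraph{Moments by Deletion}
It remains to bound the sum $T$ of squared degrees. This is easier than the
original problem, because $T$ need not be centered. It counts colliding
triples, and deleting the points of one such triple lowers $T^{1/3}$ by at most
$4$. This bounds each moment of $T$ in terms of the previous one.

Peeling off one indicator at a time is the moment technique of Janson,
Oleszkiewicz and Ruci\'nski~\cite{JOR04}; see also~\cite{JR04}. The stability
of roots of collision counts under deletion is also the basis of~\cite{Sko26},
whose bounds for $d=2,3$ would yield Lemma~\ref{lem:triples} up to constants.
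What we believe to be new is that these two elementary steps suffice for
Theorem~\ref{thm:main}.

\subsection{Applications}

The two sample bounds obtained in~\cite{Sko20} now hold with explicit
constants. For a failure probability $\delta\in(0,1)$ put
$L\triangleq250\ln(\mathrm{e}^2/\delta)$.

\subsubsection{Application to Uniformity Testing}

\begin{corollary}[Collision Tester]\label{cor:test}
Let $X$ take values in a set of size $m$, let
$\alpha\triangleq m\sum_x(p_x-1/m)^2$, and let
$m^{-1/2}\leqslant\epsilon\leqslant1$. If $n\geqslant50L\sqrt m/\epsilon$, then
comparing $\tilde Q$ with $(1+\epsilon)/m$ tells $\alpha\leqslant\epsilon/2$
from $\alpha\geqslant2\epsilon$ with error probability at most $\delta$.
\end{corollary}

\subsubsection{Application to R\'enyi Entropy Estimation}

An additive estimate of the entropy $-\log Q$ amounts to a relative estimate
of $Q$.

\begin{corollary}[Relative Error]\label{cor:entropy}
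If $0<\epsilon\leqslant1$ and $n\geqslant3LQ^{-1/2}/\epsilon^2$, then
$|\tilde Q-Q|\leqslant\epsilon Q$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Organization}

Section~\ref{sec:prelim} recalls Khintchine's inequality, and
Section~\ref{sec:apps} derives the corollaries. Section~\ref{sec:proof} proves
Theorem~\ref{thm:main} and can be read directly after
Section~\ref{sec:prelim}. Section~\ref{sec:end} sums up.

\section{Preliminaries}\label{sec:prelim}

We write $\|Z\|_q\triangleq(\E|Z|^q)^{1/q}$. The following classical fact is
proved for completeness.

\begin{proposition}[Khintchine's Inequality]\label{prop:khintchine}
For independent uniform signs $\sigma_i\in\{-1,1\}$, reals $a_1,\ldots,a_n$ and
an integer $k\geqslant1$,
\[
\E\Big(\sum_i\sigma_ia_i\Big)^{2k}\leqslant k^k\Big(\sum_ia_i^2\Big)^k.
\]
\end{proposition}
\begin{proof}
Expand the power and replace the signs by independent standard Gaussians.
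Monomials with an odd exponent still have mean zero, and the means of the others
do not decrease. The Gaussian sum has $2k$-th moment
$1\cdot3\cdots(2k-1)\,(\sum_ia_i^2)^k$, and $1\cdot3\cdots(2k-1)\leqslant k^k$
by the AM--GM inequality.
\end{proof}

\section{Applications}\label{sec:apps}

By Theorem~\ref{thm:main}, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:confidence}
|\tilde Q-Q|\leqslant v\sqrt L+L^2/n^2.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
We have $Q=(1+\alpha)/m$. Summing $p_x^3\leqslant4/m^3+4|p_x-1/m|^3$ gives
$\sum_xp_x^3\leqslant4/m^2+4(\alpha/m)^{3/2}$. With
$\beta\triangleq\max(\alpha,\epsilon)$, the assumptions on $n$ and $\epsilon$
yield
\[
m^2v^2L\leqslant
\frac{(1+\alpha)\epsilon^2+4\epsilon/\sqrt m+4\alpha^{3/2}\epsilon}{50}
\leqslant\frac{\beta^2}{5},
\qquad
\frac{mL^2}{n^2}\leqslant\frac{\beta}{2500}.
\]
So \eqref{eq:confidence} implies $|m\tilde Q-1-\alpha|<\beta/2$. Then
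$m\tilde Q<1+\epsilon$ if $\alpha\leqslant\epsilon/2$, and
$m\tilde Q>1+\epsilon$ if $\alpha\geqslant2\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
From $\sum_xp_x^3\leqslant Q^{3/2}$ we get
$v^2L\leqslant(\frac19+\frac13)\epsilon^2Q^2$. Also
$L^2/n^2\leqslant\epsilon Q/9$, so the right side of \eqref{eq:confidence} is
at most $\frac79\epsilon Q$.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}

Extend the sample to $2n$ independent copies $X_1,\ldots,X_{2n}$ of $X$. Let
$W=n(n-1)\tilde Q$ be the number of ordered colliding pairs within the first
$n$ points, and let $W'$ be the same count within the last $n$ points. Let
$N_x$ be the number of occurrences of $x$ among all $2n$ points. Define the
degrees and the sum of their squares by
\[
D_i\triangleq\#\{j\neq i:X_j=X_i\}=N_{X_i}-1,
\qquad
T\triangleq\sum_{i=1}^{2n}D_i^2=\sum_xN_x(N_x-1)^2.
\]

\subsection{Reduction to Random Signs}

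\begin{lemma}[Linearization]\label{lem:signs}
For every integer $k\geqslant1$ we have $\E(W-\E W)^{2k}\leqslant k^k\,\E T^k$.
\end{lemma}
\begin{proof}
Let $C$ be the number of pairs $i\leqslant n<j$ with $X_i=X_j$. The degrees in
the first half add up to $W+C$, and those in the second half add up to $W'+C$.
Hence
\[
W-W'=\sum_{i=1}^na_i,\qquad a_i\triangleq D_i-D_{n+i}.
\]
Exchanging $X_i$ with $X_{n+i}$ preserves the law of the sample. It also
preserves every $N_x$, so it negates $a_i$ and fixes all other $a_j$. Therefore
$(a_i)_i$ has the same law as $(\sigma_ia_i)_i$, where the $\sigma_i$ are
uniform signs, independent of each other and of the sample.

Since $W'$ is an independent copy of $W$, Jensen's inequality followed by
Proposition~\ref{prop:khintchine}, applied conditionally on the sample, gives
\[
\E(W-\E W)^{2k}\leqslant\E(W-W')^{2k}
=\E\Big(\sum_i\sigma_ia_i\Big)^{2k}
\leqslant k^k\,\E\Big(\sum_ia_i^2\Big)^k.
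\]
Degrees are nonnegative, so $a_i^2\leqslant D_i^2+D_{n+i}^2$ and
$\sum_ia_i^2\leqslant T$.
\end{proof}

\subsection{Bounding Moments by Deletion}

Expanding each $D_i^2$ shows that $T=\sum_\tau I_\tau$, where $\tau=(i,j,\ell)$
ranges over the triples in $\{1,\ldots,2n\}^3$ with $j\neq i$ and $\ell\neq i$,
and $I_\tau\triangleq\mathbb{I}(X_i=X_j=X_\ell)$. Separating $j=\ell$ from
$j\neq\ell$, we obtain
\begin{equation}\label{eq:mean}
\mu\triangleq\E T\leqslant(2n)^2\sum_xp_x^2+(2n)^3\sum_xp_x^3\leqslant8n^4v^2.
\end{equation}

\begin{lemma}[Moments of Triple Count]\label{lem:triples}
For every integer $k\geqslant1$ we have $\E T^k\leqslant(\mu^{1/3}+4k)^{3k}$.
\end{lemma}
\begin{proof}
Let $T_\tau$ be the value of $T$ after the points indexed by $\tau$ are deleted
from the sample. Then $T_\tau\leqslant T$, and $T_\tau$ is independent of
$I_\tau$.

Note that $T^{1/3}$ is the $\ell_3$ norm of the vector $(g(N_x))_x$, where
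$g(s)\triangleq(s(s-1)^2)^{1/3}$. On nonnegative integers $g$ is nondecreasing
and satisfies $s-1\leqslant g(s)\leqslant s$. If $I_\tau=1$, the deletion
lowers a single count $N_x$, by at most $3$. It therefore changes a single
coordinate of the vector, by at most $4$, and the triangle inequality gives
$T^{1/3}\leqslant T_\tau^{1/3}+4$. Consequently
\[
\E T^{k+1}=\sum_\tau\E[I_\tau T^k]
\leqslant\sum_\tau\E I_\tau\cdot\E\big(T_\tau^{1/3}+4\big)^{3k}
\leqslant\mu\,\big\|T^{1/3}+4\big\|_{3k}^{3k}.
\]

We now use induction, the case $k=1$ being clear. The claim for $k$ says that
$\|T^{1/3}\|_{3k}\leqslant\mu^{1/3}+4k$. By the last display and Minkowski's
inequality,
\[
\E T^{k+1}\leqslant\mu\,\big(\mu^{1/3}+4k+4\big)^{3k}
\leqslant\big(\mu^{1/3}+4(k+1)\big)^{3(k+1)}.\qedhere
\]
\end{proof}

\subsection{Assembling the Tail Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:signs} and~\ref{lem:triples} with the convexity bound
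$(y+z)^{3/2}\leqslant\sqrt2\,(y^{3/2}+z^{3/2})$ and with \eqref{eq:mean}. For
every integer $k\geqslant1$ this gives
\[
\|W-\E W\|_{2k}\leqslant\sqrt k\,\big(\mu^{1/3}+4k\big)^{3/2}
\leqslant\sqrt{2k\mu}+8\sqrt2\,k^2
\leqslant4n^2v\sqrt k+12k^2.
\]
Dividing by $n(n-1)\geqslant n^2/2$, we get
\begin{equation}\label{eq:moments}
\|\tilde Q-Q\|_{2k}\leqslant8v\sqrt k+24k^2/n^2.
\end{equation}
Let $t\triangleq\min(\epsilon^2/v^2,n\sqrt\epsilon)$ and choose
$k\triangleq\lfloor t/500\rfloor$. If $k\geqslant1$, the right side of
\eqref{eq:moments} is at most
$(8/\sqrt{500}+24/500^2)\,\epsilon<\epsilon/\mathrm{e}$, so by Markov's
inequality
\[
\Pr[|\tilde Q-Q|>\epsilon]\leqslant\mathrm{e}^{-2k}\leqslant\mathrm{e}^{2-t/250}.
\]
If $k=0$, the same two inequalities hold trivially.
\end{proof}

\section{Conclusion}\label{sec:end}

After subtracting an independent copy, the collision count is a sum of random
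signs with conditional variance at most $T$. This accounts for both regimes of
Theorem~\ref{thm:main}. The mean of $T$ produces the Gaussian term
$\epsilon^2/v^2$, and the additional $O(k^3)$ in the bound on $\|T\|_k$
produces the term $n\sqrt\epsilon$.

\end{document}
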